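# On the locality of rational interpolation of noisy data and the stability of spurious Padé poles

Claude

*Autonomous unpublished manuscript*

## Abstract

Rational interpolation of degree $n$ of $2n$ noisy values at equispaced points of the unit circle is considered. It contains the complex exponentials interpolation problem for $2n$ noisy moments. For a large class of noise laws, Gaussian or not, the interpolant is proved to be asymptotically local: near a node it is determined by the data at the nearby nodes. Its limit is the unique stationary meromorphic interpolant of minimal density of a random sequence on the integers. It follows that all but $o(n)$ of the spurious poles move by only $o(1/n)$ when the order is changed by $o(n)$ or a vanishing amount of noise is added. The scaling limit of the $\mathsf P$-transform at the critical signal-to-noise ratio is also obtained.

*Key words and phrases:* Padé approximants; rational interpolation; Froissart doublets; stationary entire functions; random Hankel matrices

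## Introduction

Let
$$a_k=s_k+\nu_k,\qquad s_k=\sum_{j=1}^p c_j\xi_j^k,\qquad k=0,\dots,N-1,\quad N=2n,$$
be noisy moments of an atomic complex measure, with $p$ unknown and much smaller than $n$. Interpolating these data by $n$ exponentials produces $n$ Padé poles. They are the zeros of a nonzero polynomial $P(w)=\sum_{k=0}^n p_kw^k$ such that
$$\sum_{k=0}^n p_k\,a_{k+l}=0,\qquad l=0,\dots,n-1. \tag{1}$$
At most $p$ of the poles describe the signal. The others are spurious, and the practical problem is to recognize them.

Two tests do this by perturbation. Barone's $\mathsf P$-transform [1] repeatedly adds artificial noise to the data and keeps the poles that recur as a cluster. Bessis and Perotti [4, §V.C] vary the order $n$ and keep the poles that stay in place. Both tests assume that spurious poles are unstable. This is plausible, because each pole depends on all the data through the inverse of a large random Hankel matrix.

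Earlier work concerns the distribution of the poles. Their mean density is studied in [2] for Gaussian noise and in [3] for spherical noise. The experiments in [4] suggest that their statistics do not depend on the noise law. Dostoglou and Valettas [5] prove clustering on the unit circle for approximants far from the diagonal. The breakdown of multipoint approximants under noise is examined in [6]. None of these papers determines how an individual spurious pole depends on the data.

We prove that this dependence is local in frequency. Problem (1) is a rational interpolation problem for the discrete Fourier transform of the data. Magnifying the circle by a factor $n$ leads to a meromorphic interpolation problem for a stationary random sequence $(g_j)_{j\in\mathbb Z}$. The main result, Theorem 1, is that this infinite problem has exactly one stationary solution of minimal density. The sequence need not be Gaussian or independent: a small-ball condition and a mixing condition suffice. There are three consequences.

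- The finite interpolants converge to that solution (Theorem 3). This covers moments with white, coloured or windowed noise, and samples of a function with non-Gaussian or heavy-tailed errors.
- Almost all spurious poles pass both stability tests (Theorem 4 and its corollary).
- The $\mathsf P$-transform has a scaling limit for weakly damped signals of amplitude $n^{-1/2}$ (Theorem 5).

The argument gives no rate of convergence. It does not describe the $o(n)$ poles lying much farther than $1/n$ from the unit circle.

The proof shows that a second solution would have a growth exponent which changes by a half-integer when one term of the sequence is deleted. Mixing forbids this. The obstruction is modelled on the Lieb–Schultz–Mattis argument for spin chains [7]. We also use the classical $2\times2$ matrix description of rational interpolants [8], and a small-ball estimate of the kind used for random Schrödinger operators [9, 10].

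Section 1 formulates the infinite problem and states Theorem 1. Section 2 constructs a solution with polynomial bounds, and Section 3 shows that two such solutions cannot coexist. Section 4 completes the proof of Theorem 1. Section 5 treats the convergence of finite interpolants, and Section 6 the stability tests and the $\mathsf P$-transform.

## 1 The interpolation problem and its infinite version

**Lemma 1.** *Let $P$ satisfy (1), let $\gamma(w)=N^{-1/2}\sum_{k<N}a_kw^{-k}$, and let $w_j=e^{i(\theta+\pi j/n)}$. There is a polynomial $Q$ of degree at most $n$, depending on $\theta$ only modulo $\pi/n$, such that $Q(w_j)=\gamma(w_j)P(w_j)$ for all $j$.*

*proof.* By (1), $\gamma P$ contains only the powers $w^m$ with $1\le m\le n$ or $-N<m\le -n$. At the nodes, a power of the second kind equals $e^{-iN\theta}w^{m+N}$. ∎

The substitution $w=e^{i(\theta+\pi z/n)}$ sends the nodes to the integers. It turns a degree $n$ spread over $2n$ nodes into a density $1/2$.

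We write $z=x+iy$ and $\Sigma=\{0\le x<1\}$. For $F=(P,Q)$ and $\tilde F=(\tilde P,\tilde Q)$ we put $F\wedge\tilde F=P\tilde Q-Q\tilde P$. The shift $T$ acts by $g_j\mapsto g_{j+1}$ and $F(z)\mapsto F(z+1)$. *Stationary* always means jointly invariant in law under $T$. The chordal distance is
$$\chi(a,b)=\frac{|a-b|}{\sqrt{(1+|a|^2)(1+|b|^2)}}.$$

**Definition 1.** A stationary sequence $g=(g_j)_{j\in\mathbb Z}$ of complex random variables is *regular* if the following conditions hold.

- **(R1)** There are $C,\alpha>0$ such that $\mathrm{Prob}[\chi(g_0,a)\le\varepsilon]\le C\varepsilon^\alpha$ for every $\varepsilon>0$ and every $a\in\mathbb C\cup\{\infty\}$ that is a measurable function of $(g_j)_{j\ne0}$.
- **(R2)** The sequence is absolutely regular. That is, the total variation distance between the joint law of $(g_j)_{j\le -J}$ and $(g_j)_{j\ge J}$ and the product of their laws tends to $0$ as $J\to\infty$.

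For example, an i.i.d. sequence is regular if it has a finite moment of some positive order and a bounded density on $\mathbb C$ or on a line. Condition (R2) implies that $g$ is ergodic.

The *density* of a stationary random measure $\mu$ on $\mathbb C$ is $d(\mu)=E[\mu(\Sigma)\mid\mathcal I]$, where $\mathcal I$ is the invariant $\sigma$-field. The ergodic theorem, applied to $\Sigma$ and to its bounded parts, gives
$$t^{-1}\mu(\{|z|\le t\})\to 2\,d(\mu)\quad\text{a.s.} \tag{2}$$

**Definition 2.** A *stationary solution* is a random entire map $F=(P,Q)\not\equiv0$ of finite order, defined up to a constant factor and stationary jointly with $g$, such that
$$Q(j)=g_jP(j),\qquad j\in\mathbb Z, \tag{3}$$
and such that $\mu_F=(2\pi)^{-1}\Delta\log\|F\|$ satisfies $E\mu_F(\Sigma)<\infty$. We write $d(F)=d(\mu_F)$.

A stationary solution is allowed to depend on randomness other than $g$. This is how the distant data of a finite problem could influence its limit.

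**Theorem 1.** *Let $g$ be regular. There is a stationary solution $F_g=(P_g,Q_g)$, which is a measurable function of $g$ alone, with the following properties.*

1. *Every stationary solution $F$ has $d(F)\ge1/2$ a.s. On the event $d(F)=1/2$, it is the product of $F_g$ and a zero-free entire function.*
2. *Almost surely $d(F_g)=1/2$ and $F_g$ has no zeros. The meromorphic function $f_g=Q_g/P_g$ therefore satisfies $f_g(j)=g_j$ for all $j$. Its set of poles $Z_g$, counted with multiplicity, has density $1/2$.*

*Remark.* Condition (R1) cannot simply be dropped. For independent fair signs, $(P,P)$ is a solution of density $1/2$ when $P$ vanishes at the sites with $g_j=-1$. So is $(P,-P)$ when $P$ vanishes at the other sites.

We shall use the following consequence of Lusin's theorem. Let $\Lambda$ be a measurable function of $g$ with values in a separable metric space. Let $g^L$ and $\tilde g^L$ each have the law of $g$. Then, as $L\to\infty$,
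$$\mathrm{dist}\big(\Lambda(g^L),\Lambda(\tilde g^L)\big)\,\mathbf 1\{g^L_j=\tilde g^L_j\text{ for }|j|\le L\}\to0\quad\text{in probability.} \tag{4}$$

## 2 A solution with polynomial bounds

We call an entire vector or matrix function *tame* if, for some $M$ and $m$,
$$\|F(z)\|\le M(1+|z|)^m e^{\pi|y|/2}. \tag{5}$$

**Lemma 2.** *Assume (R1). On an extension of the probability space there are a random entire $2\times2$ matrix $Y$ and a random unit vector $v$ such that:*

1. *the columns of $Y$ satisfy (3), and $\det Y(z)=\sin\pi z$;*
2. *$Y$ satisfies (5) with deterministic $m$ and with $E\log^+M<\infty$;*
3. *$g$, the linear span $V$ of the columns of $Y$, and the line spanned by $F_0=Yv$ are jointly stationary;*
4. *$d(F_0)=1/2$ a.s.*

*proof.* Let $U$ be uniform on $\{0,\dots,N-1\}$ and independent of $g$. Assign to the node $w_j=e^{i\pi j/n}$ the value $g_{(j+U)\bmod N}$, which in this proof is again written $g_j$. This periodic sequence is stationary and converges in law to $g$. It satisfies (R1) with respect to the other values in a period. Put
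$$b(q)=\frac1N\sum_{j=0}^{N-1}g_jw_j\,q(w_j),\qquad H=\big[b(w^{r+s})\big]_{0\le r,s<n},\qquad D=\det H .$$

Each $g_j$ enters $H$ through a matrix of rank one, so $D$ is affine in each $g_j$. It is a nonzero polynomial by the Cauchy–Binet formula. For any polynomial $D$ that is affine in each variable, (R1) gives
$$\mathrm{Prob}\big[\,|\partial_jD|>t|D|\,\big]\le Ct^{-\alpha},\qquad \partial_j=\partial/\partial g_j. \tag{6}$$
Applying (6) to successive derivatives shows that $D\ne0$ a.s.

Let $e(w)=(1,\dots,w^{n-1})^T$, $K(w,w')=e(w)^TH^{-1}e(w')$ and $K_{jk}=K(w_j,w_k)/N$. Then
$$\partial_jD/D=w_jK_{jj},\qquad \partial_j\partial_kD/D=w_jw_k\,(K_{jj}K_{kk}-K_{jk}^2).$$
Using (6) for $D$ and for $\partial_jD$, we obtain, uniformly in $n,j,k$,
$$\mathrm{Prob}\big[\,|K_{jk}|>t\,\big]\le Ct^{-\alpha}. \tag{7}$$

Consider the pairs of polynomials of degree at most $n$ with $Q(w_j)=g_jP(w_j)$. They form a space of dimension at least two. In such a pair $P$ determines $Q$, and $b(Pw^l)=0$ for $0\le l\le n-2$. Since $H$ is invertible, the dimension is exactly two.

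For a basis $(P_1,Q_1),(P_2,Q_2)$ we have $P_1Q_2-P_2Q_1=c\,(w^N-1)$ for some constant $c$. Let $\deg q<n$. Lagrange's formula, applied to the polynomial $q(w)\,[Q_1(w)P_2(w')-Q_2(w)P_1(w')]$ of degree less than $N$, gives
$$b\Big(q(w)\,\frac{P_1(w)P_2(w')-P_2(w)P_1(w')}{w-w'}\Big)=c\,q(w').$$
Hence
$$P_1(w)P_2(w')-P_2(w)P_1(w')=c\,(w-w')K(w,w'). \tag{8}$$
In particular $c\neq0$, because $P_1$ and $P_2$ are independent.

Let $Y_n(z)$ be $e^{-i\pi z/2}$ times the basis matrix at $w=e^{i\pi z/n}$, with the basis chosen so that $Y_n(1/2)=I$. Then $\det Y_n=\sin\pi z$. At an integer $j$ both columns are multiples of $(1,g_j)$. So (8) yields
$$\|Y_n(j)\,\mathrm{adj}\,Y_n(k)\|\le C\,|j-k|\,(1+|g_j|)(1+|g_k|)\,|K_{jk}| .$$
By (7), and by (R1) with $a=\infty$, the product of the last three factors has a bounded moment of some order $\beta>0$. Choose an integer $m\ge1+2/\beta$ and put
$$M_n=\sup_{j,k\in\mathbb Z}\frac{\|Y_n(j)\,\mathrm{adj}\,Y_n(k)\|}{(1+|j|)^m(1+|k|)^m}.$$
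Then $\sup_nEM_n^\beta<\infty$.

The entries of $Y_n$ are trigonometric sums with frequencies in $[-\pi/2,\pi/2]$. Let $S$ be a Schwartz function whose Fourier transform equals $1$ on that interval and is supported in $(-\pi,\pi)$. Poisson summation gives $Y_n(x)=\sum_kS(x-k)Y_n(k)$.

Applying this formula to $\mathrm{adj}\,Y_n(1/2)=I$ gives $\|Y_n(j)\|\le CM_n(1+|j|)^m$. Applying it once more gives the same bound for all real $x$. The Phragmén–Lindelöf principle for $e^{\pm i\pi z/2}Y_n(z)/(z\pm i)^m$ then gives (5) with $M=CM_n$.

The basis matrix is invertible at $w=0$. So there is exactly one line of pairs with $Q(0)=0$, and it is represented by a unit vector $v_n$. This choice commutes with rotation of the nodes. The law of $(g,Y_n,\mathbb Cv_n)$ is therefore invariant under the continuous map
$$(g,Y,\mathbb Cv)\mapsto\big(Tg,\ Y(\cdot+1)Y(3/2)^{-1},\ \mathbb C\,Y(3/2)v\big).$$
These laws are tight by Montel's theorem. Any limit has properties 1–3.

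Finally,
$$|\sin\pi z|/\|Y(z)\|\le\|F_0(z)\|\le\|Y(z)\|. \tag{9}$$
The mean of $\log\|F_0\|$ on the circle $|z|=R$ is therefore $R+O(\log R)$. Jensen's formula and (2) give $d(F_0)=1/2$. ∎

## 3 Two tame solutions cannot coexist

The aim of this section is the following result.

**Theorem 2.** *Assume (R2). There are no tame solutions $F,G$ of (3), defined up to constant factors and stationary jointly with $g$, such that $F\wedge G$ is a nonzero constant multiple of $\sin\pi z$.*

We normalize a hypothetical pair by $F\wedge G=\sin\pi z$. We first show that, far from the real axis, the shift acts on it almost as multiplication by $\mp i$.

**Lemma 3.** *For such a pair, almost surely, as $y\to\pm\infty$ and uniformly in $|x|\le1$,*
$$1\le\frac{\|F(z)\|\,\|G(z)\|}{|\sin\pi z|}\le|y|^{o(1)},\qquad \|F(z+1)\pm iF(z)\|\le|y|^{-1+o(1)}\|F(z)\|.$$
*The second estimate also holds for $G$.*

*proof.* We treat $y\to+\infty$; the other case is symmetric. Constants may depend on the realization. The function $u=\log(\|F\|\|G\|/|\sin\pi z|)$ is nonnegative and stationary.

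Put $F^*=e^{i\pi z/2}F$ and $G^*=e^{i\pi z/2}G$. In the half-plane $y\ge1$ both have polynomial growth, and $1/4\le|F^*\wedge G^*|\le1$. Hence $\log\|F^*\|$ and $\log\|G^*\|$ are $O(\log(2+|z|))$ there.

Let $h_F$ and $h_G$ be their Poisson integrals from the line $y=1$. By subharmonicity, $\log\|F^*\|\le h_F$ and $\log\|G^*\|\le h_G$. The sum $h_F+h_G$ differs from the Poisson integral of $u$ by a bounded amount.

For every $t>0$,
$$u(x+i)\le t+C\log(2+|x|)\,\mathbf 1\{u(x+i)>t\}.$$
By the ergodic theorem, the set $\{x:u(x+i)>t\}$ has an asymptotic density $p_t$, and $p_t\to0$ as $t\to\infty$. On the disc $|z-iy|\le y/2$, the Poisson integral of $u$ is thus at most $t+C(p_t+o(1))\log y$. Since $t$ is arbitrary, $h_F+h_G=o(\log y)$ on this disc.

This proves the first estimate. As $\|F^*\|\|G^*\|\ge1/4$, it also gives
$$h_F-o(\log y)\le\log\|F^*\|\le h_F$$
on the same disc.

The harmonic function $h_F$ is $O(\log y)$ on that disc. It therefore varies by $O(1)$ on the smaller disc $|z-iy|\le y/\log y$. So any two values of $\|F^*\|$ on the smaller disc differ by a factor at most $y^{o(1)}$. Cauchy's estimate gives
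$$\|F^*(z+1)-F^*(z)\|\le y^{-1+o(1)}\|F^*(z)\|,$$
which is the second estimate. ∎

**Lemma 4.** *Let $\Phi_\pm$ be holomorphic and of polynomial growth on $\{\pm x>-1,\ |z|>R_0\}$.*

1. *If $\Phi_+-\Phi_-=O(|y|^{-1/2})$ on the strip $|x|<1$, there is a polynomial $q$ such that $\Phi_\pm=q+o(1)$ as $z\to\infty$.*
2. *If $\Phi_+/\Phi_-=1+O(|y|^{-1/2})$ on that strip, then $|\Phi_\pm(z)|\sim c|z|^k$ for some $c>0$ and some integer $k$.*

*proof.* Let $\omega(x)$ be smooth, equal to $0$ for $x\le-1/2$ and to $1$ for $x\ge1/2$.

In case 1, put $\Phi=(1-\omega)\Phi_-+\omega\Phi_+$. For large $|z|$, the function $\bar\partial\Phi$ is supported in the strip and is $O(|y|^{-1/2})$. Its Cauchy transform $\psi$, taken over $|z|>R_1$ with $R_1$ large, converges and tends to $0$ at infinity. Then $\Phi-\psi$ is holomorphic near infinity and of polynomial growth, so it is a polynomial plus $o(1)$.

In case 2, join $\Phi_-$ to $\Phi_+$ across the strip by $\Phi=\Phi_-\exp(\omega\log(\Phi_+/\Phi_-))$. Let $\psi$ be the Cauchy transform of $(\bar\partial\omega)\log(\Phi_+/\Phi_-)$. Again $\psi\to0$. The function $\Phi e^{-\psi}$ is holomorphic near infinity, of polynomial growth, and not identically zero. It is therefore asymptotic to a multiple of $z^k$. ∎

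*proof of Theorem 2.* Suppose that a pair exists. We may pass to an ergodic component. This does not change the law of $g$, since $g$ is ergodic. The number
$$\rho=\limsup_{y\to+\infty}\frac{\log\|F(iy)\|-\pi y/2}{\log y}$$
is finite, because $F$ and $G$ are tame and $F\wedge G=\sin\pi z$. It is shift invariant by Lemma 3. Hence it is a.s. constant.

*Step 1: deletion of a term.* By (R2), the laws of
$$\big((g_j)_{j\le-J},\,(g_j)_{j\ge J}\big)\qquad\text{and}\qquad\big((g_j)_{j\le-J},\,(g_{j+1})_{j\ge J}\big)$$
are close to the same product measure when $J$ is large. So for every $\eta>0$ there are $J$ and a coupling of two copies $g,\tilde g$ for which the event
$$\mathcal C=\{\tilde g_j=g_j\text{ for }j\le-J,\quad \tilde g_j=g_{j+1}\text{ for }j\ge J\}$$
has probability at least $1-\eta$.

Given $g$ and $\tilde g$, draw pairs $(F,G)$ and $(\tilde F,\tilde G)$ independently from their respective conditional laws. Define
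$$A_-=\frac{\tilde F(z)\wedge G(z)}{\sin\pi z},\qquad B_-=\frac{F(z)\wedge\tilde G(z)}{\sin\pi z},$$
$$A_+=\frac{\tilde F(z)\wedge G(z+1)}{\sin\pi z},\qquad B_+=\frac{F(z+1)\wedge\tilde G(z)}{\sin\pi z}.$$
On $\mathcal C$, the numerators of $A_\pm$ and $B_\pm$ vanish at the integers $j$ with $\pm j\ge J$. So $A_\pm$ and $B_\pm$ are holomorphic on $\{\pm x>-1,\ |z|>J+1\}$. They have polynomial growth there by (5).

Put
$$m_A=\frac{\|\tilde F\|\,\|G\|}{|\sin\pi z|},\qquad m_B=\frac{\|F\|\,\|\tilde G\|}{|\sin\pi z|}.$$
Then $|A_-|\le m_A$ and $|B_-|\le m_B$. By Lemma 3, on the strip $|x|<1$ and as $y\to\pm\infty$, we have $m_Am_B=|y|^{o(1)}$ and
$$A_+=\mp iA_-+O(|y|^{-1+o(1)})\,m_A,\qquad B_+=\mp iB_-+O(|y|^{-1+o(1)})\,m_B. \tag{10}$$
Lemma 4(1) thus applies to $\Phi_-=A_-B_-$ and $\Phi_+=-A_+B_+$. The resulting polynomial is $O(|y|^{o(1)})$ on the imaginary axis, so it is a constant $\kappa$. In particular, on $\mathcal C$,
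$$A_-B_-\to\kappa\qquad\text{as }z\to\infty,\ x<1. \tag{11}$$

*Step 2: $\kappa\neq0$ with positive probability.* We have
$$A_-B_-=\frac{(\tilde F\wedge G)(F\wedge\tilde G)}{(F\wedge G)(\tilde F\wedge\tilde G)} .$$
This is a cross-ratio of four directions in $\mathbb C^2$. It equals $1$ when $\tilde F\parallel F$ and $\tilde G\parallel G$.

Let $\Lambda(g)$ be the conditional law, given $g$, of the two distinct directions of $F(i)$ and $G(i)$. Fix a continuous function $\vartheta:\mathbb C\to[0,1]$ with $\vartheta(1)=1$ that vanishes on $|\zeta|\le1/2$. Let $p(\Lambda,\Lambda')$ be the mean of $\vartheta$ of the cross-ratio under $\Lambda\otimes\Lambda'$.

The function $p$ is continuous. Also $p(\Lambda,\Lambda)>0$ for every $\Lambda$, since two independent samples fall near the same point of the support with positive probability. Hence $p_0=E\,p(\Lambda(g),\Lambda(g))$ is positive. It does not depend on the coupling, so we may take $\eta<p_0$.

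By stationarity, the conditional laws of the directions at the point $-L+i$ are $\Lambda(T^{-L}g)$ and $\Lambda(T^{-L}\tilde g)$. On $\mathcal C$, the two shifted sequences agree for $|j|\le L-J$. By (4),
$$\liminf_{L\to\infty}E\big[\mathbf 1_{\mathcal C}\,\vartheta\big((A_-B_-)(-L+i)\big)\big]\ge p_0-\eta>0 .$$
Together with (11), this shows that $\mathcal C\cap\{\kappa\ne0\}$ has positive probability.

*Step 3: the half-integer exponent.* On this event, (11) and $m_Am_B=|y|^{o(1)}$ give
$$|A_-|=m_A\,|y|^{o(1)}$$
on the strip. So (10) becomes
$$A_+/A_-=\mp i\,\big(1+O(|y|^{-1/2})\big),\qquad y\to\pm\infty .$$

Put $\Phi_+=iz^{1/2}A_+$ with $\arg z\in(-\pi,\pi)$, and $\Phi_-=z^{1/2}A_-$ with $\arg z\in(0,2\pi)$. The two square roots agree on the upper part of the strip and are opposite on the lower part. Hence $\Phi_+/\Phi_-=1+O(|y|^{-1/2})$ on both parts. Lemma 4(2) gives $|A_-(iy)|\sim c\,y^{k-1/2}$ for some integer $k$.

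By Lemma 3, $m_A=y^{o(1)}\|\tilde F\|/\|F\|$ on the imaginary axis. Therefore
$$\log\|\tilde F(iy)\|=\log\|F(iy)\|+\big(k-\tfrac12+o(1)\big)\log y .$$
Both $F$ and $\tilde F$ have exponent $\rho$ almost surely. So $\rho=\rho+k-\frac12$, which is impossible. ∎

## 4 Uniqueness of the stationary solution

A general stationary solution need not be tame. To reduce to Theorem 2 we compare densities of zeros. The next lemma assumes no integrability of the positive part of $\varphi$.

**Lemma 5.** *Let $\varphi$ be a stationary, locally integrable random function with $\Delta\varphi=2\pi(\mu_+-\mu_-)$, where $\mu_\pm$ are stationary nonnegative measures. Suppose that $E\mu_+(\Sigma)<\infty$ and*
$$E\int_{\Sigma\cap\{|y|\le R\}}\varphi^-\,dx\,dy=o(R^2).$$
*Then $d(\mu_-)\le d(\mu_+)$ a.s.*

*proof.* Convolve with a fixed smooth probability density of compact support. This preserves the hypotheses and the densities. We may thus assume that $\varphi$ is smooth and that $\mu_\pm=q_\pm\,dx\,dy$.

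Let $\tau$ be smooth, concave, increasing and bounded above, with $\tau(t)=t$ for $t\le t_0$. Then
$$\Delta\tau(\varphi)\le2\pi\big(q_+-\tau'(\varphi)\,q_-\big).$$
Choose smooth nonnegative functions $\omega$ and $\eta$ of compact support. Require that $\sum_j\omega(x+j)=1$, that $\eta\le1$, and that $\eta=1$ near $0$. Multiply the inequality by $\omega(x)\eta(y/R)\mathbf 1_{\mathcal E}$, where $\mathcal E$ is an invariant event. Then integrate and take expectations.

On the left, move the Laplacian to the test function. The term containing $\omega''$ vanishes, because $E[\mathbf 1_{\mathcal E}\tau(\varphi)]$ is $1$-periodic in $x$. The term containing $R^{-2}\eta''$ tends to $0$, because $|\tau(\varphi)|\le C+\varphi^-$.

Letting $R\to\infty$ and then $t_0\to\infty$, Fatou's lemma gives
$$E[\mathbf 1_{\mathcal E}\,\mu_-(\Sigma)]\le E[\mathbf 1_{\mathcal E}\,\mu_+(\Sigma)].\qquad∎$$

*proof of Theorem 1.* Let $F$ be a stationary solution. Couple it with $(Y,v)$ from Lemma 2, conditionally independently given $g$. The joint system is stationary. By (3), $\mathrm{adj}\,Y\cdot F$ vanishes on $\mathbb Z$. Hence $c=Y^{-1}F$ is entire and of finite order, and
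$$F_0\wedge F=(v\wedge c)\sin\pi z .$$

*Step 1: the lower bound.* If $v\wedge c\equiv0$, then $F=c_0F_0$ with $c_0$ entire, and
$$d(F)=\tfrac12+d(\text{zeros of }c_0).$$
Otherwise, Lemma 5 applied to $\log(\|F_0\|\|F\|/|F_0\wedge F|)\ge0$ gives
$$d(F)\ge\tfrac12+d(\text{zeros of }v\wedge c).$$
A stationary point process of density zero is empty. So $d(F)\ge1/2$, and equality forces $c_0$, respectively $v\wedge c$, to be zero-free.

It remains to exclude the invariant event
$$\mathcal B=\{d(F)=1/2,\ v\wedge c\not\equiv0\}.$$
On $\mathcal B$, choose $v_1$ with $v\wedge v_1=1$ and put $F_1=Yv_1$. Then
$$F=c_1\,(F_1-\phi F_0),$$
where $c_1=v\wedge c$ is zero-free and $\phi$ is entire of finite order.

*Step 2: $\phi'$ is identically zero or zero-free.* Differentiating $F=Yc$ gives
$$c_1^2\,\phi'\sin\pi z=(c\wedge c')\sin\pi z=F\wedge F'-F\wedge(Y'Y^{-1}F). \tag{12}$$
The right side depends only on $F$ and $V$. Hence, on the event $\phi'\not\equiv0$, the function
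$$\varphi=\log\|F\|^2-\log|c_1^2\,\phi'\sin\pi z|$$
is stationary. By (12),
$$\varphi^-\le\log\Big(1+\frac{|F\wedge F'|}{\|F\|^2}+\|Y'Y^{-1}\|\Big).$$
We have $\mu_F\ge\pi^{-1}|F\wedge F'|^2\|F\|^{-4}\,dx\,dy$. By (5) and Cauchy's estimate, we also have
$$\|Y'Y^{-1}\|\le CM^2(1+|z|)^{2m}\,e^{\pi|y|}/|\sin\pi z| .$$
Thus $E\int_{\Sigma\cap\{|y|\le R\}}\varphi^-=O(R\log R)$. Lemma 5 gives
$$1+d(\text{zeros of }\phi')\le2d(F)=1 .$$
So $\phi'$ is zero-free. Being of finite order, it equals $e^q$ for a polynomial $q$.

*Step 3: a tame partner for $F_0$.* Suppose that $\phi'=e^q$. The function $|\phi'|\,\|F_0\|^2$ does not depend on the scaling of $v$ or on the choice of $v_1$. It is therefore stationary.

Fix a nonreal $z$. By recurrence, $\log(|\phi'|\|F_0\|^2)(z+j)$ is a.s. bounded along a sequence of integers $j\to\infty$. By (5) and (9), $\log\|F_0(z+j)\|=O(\log j)$. So the polynomial $t\mapsto\mathrm{Re}\,q(z+t)$ is $O(\log t)$ along a sequence, and is therefore constant. Using a countable dense set of points $z$, we get $\mathrm{Re}\,q'\equiv0$. Hence $q'=i\lambda$ for a real constant $\lambda$.

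Now define
$$G=\begin{cases}F_1-\phi F_0,&\text{if }\phi'\equiv0\text{ or }\lambda=0,\\[2pt] F_1-\big(\phi-\phi'/(i\lambda)\big)F_0,&\text{if }\lambda\ne0.\end{cases}$$
The coefficient of $F_0$ is affine in the first case and constant in the second. So $G$ is tame. It satisfies (3), and $F_0\wedge G=\sin\pi z$. Up to a constant factor, $G$ is determined by $V$, $F_0$ and $F$ in a way that commutes with the shift.

If $\mathcal B$ had positive probability, we could condition on it without changing the law of $g$. This would contradict Theorem 2. So $\mathcal B$ is a null event.

Take now for $F$ a conditionally independent copy of $F_0$. Then $F=c_0F_0$ with $c_0$ zero-free. By (5), $c=Y^{-1}F$ has polynomial growth, so $c_0$ is constant. Thus the line spanned by $F_0$ is a measurable function of $g$. We take $F_g=F_0$. Part 1 is proved, and $d(F_g)=1/2$.

*Step 4: zeros and poles.* Let $\tilde g$ be obtained from $g$ by resampling $g_0$ from its conditional law given the other terms. By (R1), $\tilde g_0\ne g_0$ a.s. Write $F=F_g$ and $\tilde F=F_{\tilde g}$. The function
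$$W(z)=z\,(F\wedge\tilde F)(z)/\sin\pi z$$
is entire and of polynomial growth. Hence it is a polynomial.

A nonzero tame function cannot vanish on all of $\mathbb Z$. So $p=\mathrm{Prob}[F(0)=0]$ is less than $1$. By conditional independence, the event $\mathcal E=\{F(0)\ne0,\ \tilde F(0)\ne0\}$ has positive probability. On $\mathcal E$ we have $W(0)\neq0$, because
$$(F\wedge\tilde F)(0)=P(0)\tilde P(0)(\tilde g_0-g_0).$$

Suppose that $p>0$. Then $F$ vanishes on a set of integers of density $p$. By (4), the probability that exactly one of $F(j)$ and $\tilde F(j)$ vanishes tends to $0$ as $j\to\infty$. So almost surely both vanish at infinitely many integers. Each of these is a zero of $W$, which is impossible on $\mathcal E$. Hence $p=0$. Since $Y$ is invertible off $\mathbb Z$, the map $F_g$ has no zeros at all.

Finally, on $\mathcal E$ we have
$$|P\tilde Q-Q\tilde P|(iy)\ge c\,e^{\pi|y|}/|y|$$
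for large $|y|$. So in each half-plane, $P$ or $\tilde P$ has exponential type $\pi/2$. These types are shift-invariant functions of the sequence, hence constants. Both are therefore $\pi/2$ a.s.

We use the Cartwright–Levinson theorem [11, Lecture 17]. An entire function of exponential type with $\int\log^+|P(x)|(1+x^2)^{-1}dx<\infty$, and with types $h_\pm$ in the two half-planes, has $(h_++h_-)t/\pi+o(t)$ zeros in $|z|\le t$. By (2), $d(Z_g)=1/2$. ∎

## 5 The limit of the finite interpolants

For each $n$, let random values be given at the $N$ nodes $e^{i(\theta_0+\pi j/n)}$. The offset $\theta_0$ may be random. Let $(P,Q)\neq0$ be any measurably chosen pair of polynomials of degree at most $n$ such that, at each node, $Q$ equals the given value times $P$. No uniqueness of this pair is assumed.

Choose a node $e^{i\theta}$ uniformly at random. Let $g^{(n)}_j$ be the value at $e^{i(\theta+\pi j/n)}$, and put
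$$F_n(z)=(P,Q)\big(e^{i(\theta+\pi z/n)}\big).$$
Let $f_n$ be the corresponding quotient $Q/P$, and let $Z_n$ be the zeros of the first component of $F_n$. We assume:

**(H)** $(\theta,g^{(n)})$ converges in law to $(\theta,g)$, where $\theta$ is uniform and, for almost every $\theta$, the conditional law of $g$ is regular.

**Theorem 3.** *Under (H),*
$$(\theta,g^{(n)},f_n,Z_n)\to(\theta,g,f_g,Z_g)\quad\text{in law.}$$
*Here $f_g$ is given by Theorem 1 for the conditional law of $g$ given $\theta$. The topologies are locally uniform chordal convergence for $f_n$ and vague convergence for $Z_n$.*

*proof.* We first prove tightness. Let $q\ne0$ be a polynomial of degree at most $n$ with zeros $\zeta_j$. Let $w_*$ be uniform on the unit circle. From $\log|1+\zeta|\le\mathrm{Re}\,\zeta+|\zeta|^2/2$ we get
$$\log\Big|\frac{q(w)}{q(w_*)}\Big|\le|w-w_*|\,\Big|\frac{q'}{q}(w_*)\Big|+\frac{|w-w_*|^2}{2}\sum_j|w_*-\zeta_j|^{-2}.$$

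The variable $n^{-1}|q'/q|(w_*)$ is tight, uniformly in $q$. Indeed, $wq'/q-\frac12\deg q$ is a difference of two functions with nonnegative real part. One is holomorphic inside the circle and the other outside it. Their values at $0$ and $\infty$ are at most $n/2$. For such a function, the mean of the square root of its modulus on the circle is at most $\sqrt n$.

The variable $n^{-2}\sum_j|w_*-\zeta_j|^{-2}$ is also uniformly tight. The $\varepsilon/n$-neighbourhoods of the zeros have probability $O(\varepsilon)$, and the expectation over their complement is $O(1/\varepsilon)$.

Apply this to $P$ and $Q$ with $w_*=e^{i(\theta+\pi x_*/n)}$, where $x_*$ is independent and uniform on $[0,1]$. We obtain
$$\|F_n(z)\|\le\|F_n(x_*)\|\exp\big(M_n(1+|z|)^2\big),\qquad|z|\le n,$$
with $M_n$ tight. So $F_n/\|F_n(x_*)\|$ is tight. Every limit $F$ is nonzero, has order at most $2$, and satisfies (3).

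The shift corresponds to replacing $\theta$ by $\theta+\pi/n$. The limit is therefore stationary, also conditionally on $\theta$.

The Riesz measure of $\log\|(P,Q)\|$ has total mass at most $n$, so $E\mu_{F_n}(\Sigma)\le n/N=1/2$. These measures converge vaguely along with $F_n$. Fatou's lemma gives $E\,d(F)\le1/2$.

Theorem 1, applied conditionally on $\theta$, now shows that $d(F)=1/2$ a.s., and that $F$ is a zero-free multiple of $F_g$. Since $F_g$ has no zeros, $f_n$ converges chordally. By Hurwitz's theorem $Z_n$ converges as well. The limit does not depend on the subsequence. ∎

*Remark.* A measurable function of $(\theta,g)$ can be approximated in probability by almost everywhere continuous functions of $\theta$ and finitely many $g_j$. So for every $\varepsilon$ there is an $L$ with the following property. For all large $n$, the angle $\theta$ and the $2L+1$ nearest data determine $Z_n$ to accuracy $\varepsilon$ in the vague topology, with probability at least $1-\varepsilon$. This is the locality announced in the title.

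Each limit is a function of its own data. Hence Theorem 3 holds jointly for several problems whose data converge jointly.

Hypothesis (H) holds in the following cases. In the first two we use Lemma 1, with $\theta_0$ uniform and independent of the moments.

**(a) White or coloured noise.** Let $|\xi_j|\le1$ and $\nu_k=\sum_l\psi_l\varepsilon_{k-l}$. The $\varepsilon_k$ are i.i.d., real or complex, centred and of variance one. We assume $\psi\in\ell^2$ and $\hat\psi(\theta)=\sum_l\psi_le^{-il\theta}\ne0$ a.e.

The signal contributes $O(N^{-1/2})$ to $g^{(n)}_j$ for almost every $\theta$. For $\nu=\varepsilon$ and $\theta\notin\pi\mathbb Z$, Lindeberg's theorem gives i.i.d. standard complex Gaussian limits. A filter multiplies the local data by $\hat\psi(\theta)$, up to an error that tends to $0$ in mean square. This is clear for finite filters, and it extends to $\ell^2$ by Parseval's identity.

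Multiplying $g$ by a constant does not change $Z_g$. The limit law of the poles is therefore the same for all these noises, in agreement with the observations in [4].

**(b) Windowed noise.** Let $\nu_k=\sigma(k/N)\varepsilon_k$, where $\sigma$ is a positive trigonometric polynomial of period one, such as the Hamming window. The limit $g$ is Gaussian with spectral density $\sigma^2$. It is finitely dependent, and $g_0$ has positive conditional variance given the other terms. Hence $g$ is regular.

**(c) Noisy samples of a function.** Let the value at the node $w$ be $\gamma(w)+\varepsilon_w$, where $\gamma$ is continuous outside a finite set and the errors form any regular sequence. Then $g_j=\gamma(e^{i\theta})+\varepsilon_j$. No central limit effect occurs here, and the limit retains the whole law of the errors. Through $x=\cos\theta$, this case also covers interpolation of type $(m,m)$ at $2m+1$ Chebyshev points.

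## 6 Stability of the spurious poles and the $\mathsf P$-transform

**Theorem 4.** *Consider two problems of orders $n$ and $\tilde n$, with $\tilde n/n\to1$, observed at the same angle $\theta$. Let $P$ and $\tilde P$ be their denominators. Assume that:*

- *the law of $\theta$ given $(P,\tilde P)$ is invariant under $\theta\mapsto\theta+\pi/n$;*
- *the first problem satisfies (H);*
- *$g^{(n)}_j-\tilde g^{(n)}_j\to0$ in probability for every $j$.*

*Then, for every $\varepsilon>0$, the number of zeros of $P$ that lie within $\varepsilon/n$ of a zero of $\tilde P$ is $n-o(n)$ in probability.*

*proof.* Let $X_n\le n$ be this number, counted with multiplicity. The second problem satisfies (H) with the same limit $g$. By Theorem 3, $(Z_n,\tilde Z_n)\to(Z_g,Z_g)$ in law.

Take $\omega$ and $\eta$ as in the proof of Lemma 5. Let $S_n$ be the sum of $\omega(x)\eta(y/R)$ over those points of $Z_n$ that come from zeros counted by $X_n$. Averaging over $\theta$ gives $ES_n\le EX_n/(2n)$.

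With probability tending to one, every point of $Z_n$ in the support of the test function comes from such a zero. So $S_n$ converges in law to the sum of $\omega(x)\eta(y/R)$ over all of $Z_g$. Apply Fatou's lemma and let $R\to\infty$. This gives
$$\liminf_n\frac{EX_n}{2n}\ge E\,Z_g(\Sigma)=\frac12 .$$
Since $X_n\le n$, the result follows. ∎

**Corollary.** *Let the moments be as in (a). Let $P$ be computed from the first $2n$ moments. Let $\tilde P$ be computed from the first $2\tilde n$ terms of $\tilde a_k=a_k+\sigma'_n\nu'_k$, where $\nu'$ is an independent white noise. If $\tilde n=n+o(n)$ and $\sigma_n'\to0$, then for every $\varepsilon>0$ all but $o(n)$ zeros of $P$ lie within $\varepsilon/n$ of a zero of $\tilde P$, in probability.*

*proof.* Take $\theta$ uniform and independent of the data, and put $\tilde N=2\tilde n$. By Parseval's identity,
$$E|g_j^{(n)}-\tilde g_j^{(n)}|^2=\sum_kE\Big|\frac{a_k}{\sqrt N}\,e^{-i\pi jk/n}\,\mathbf 1_{k<N}-\frac{\tilde a_k}{\sqrt{\tilde N}}\,e^{-i\pi jk/\tilde n}\,\mathbf 1_{k<\tilde N}\Big|^2 .$$
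This tends to $0$ because $\sup_kE|a_k|^2<\infty$. Theorem 4 applies. ∎

With $\sigma_n'=0$, the corollary says that changing the order by $o(n)$ leaves almost every spurious pole in place, on the scale of the spacing between poles.

With $\tilde n=n$, apply Markov's inequality over the pseudosamples. All but $o(n)$ poles then recur within $\varepsilon/n$ in at least $99\%$ of the pseudosamples, whatever their number. So cluster cardinality alone cannot separate signal from noise when $\sigma'_n\to0$. To displace a positive fraction of the poles on this scale, the artificial noise must be of the same order as the true noise. This is consistent with the simulations in [1], where the reduction in mean squared error was obtained with $\sigma'^2=0.64\,\sigma^2$.

We finally treat artificial noise of fixed size, together with a signal at the threshold of detectability. Let $\nu$ be standard complex Gaussian white noise. Fix $\theta\in\mathbb R$ and $b_l,\zeta_l\in\mathbb C$, and put
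$$s_k=N^{-1/2}\sum_{l=1}^pb_l\,e^{ik(\theta+\pi\zeta_l/n)},\qquad \hat s_j=\sum_{l=1}^pb_l\int_0^1e^{2\pi i(\zeta_l-j)t}\,dt .$$
The dampings and the separations of the components are of order $1/n$.

Let $a+\sigma'\nu^{(r)}$, $r=1,\dots,R$, be independent Gaussian pseudosamples. Let $S_n^{(r)}$ be their interpolating measures $\sum_jc_j\delta_{\xi_j}$, written in the variable $z$. The $\mathsf P$-transform of [1] is a discretization of $R^{-1}\sum_rS_n^{(r)}$.

**Theorem 5.** *Let $g,g^{(1)},\dots,g^{(R)}$ be independent sequences of i.i.d. standard complex Gaussian variables. At the fixed angle $\theta$, the interpolants of the pseudosamples and their poles converge jointly in law to*
$$f^{(r)}=f_{g+\hat s+\sigma'g^{(r)}},\qquad r=1,\dots,R,$$
*and their poles. Let $U$ be a bounded smooth domain whose boundary avoids $\mathbb Z$ and, almost surely, these poles. Then*
$$\frac{\sqrt N}{R}\sum_{r=1}^RS_n^{(r)}(U)\ \longrightarrow\ \frac1R\sum_{r=1}^R\ \sum_{\text{poles of }f^{(r)}\text{ in }U}\mathrm{Res}\,\frac{2\pi i\,f^{(r)}(z)}{1-e^{2\pi iz}}\qquad\text{in law.}$$

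*proof.* Suppose first that $s=0$. The joint law of the local data and the interpolants then does not depend on $\theta$. So Theorem 3 applies at a fixed angle.

The signal adds a deterministic vector $\hat s^{(n)}$ to the independent Gaussian values $g^{(n)}_j$, $-n<j\le n$. Its entries are Riemann sums for $\hat s_j$. By Parseval's identity, its norm tends to $\|\hat s\|_{\ell^2}$. Hence $\hat s^{(n)}\to\hat s$ in $\ell^2$.

The likelihood ratio of the shifted data is
$$\exp\big(2\,\mathrm{Re}\langle g^{(n)},\hat s^{(n)}\rangle-\|\hat s^{(n)}\|^2\big).$$
It is bounded in $L^2$. It converges, jointly with the interpolants, to the density of $g+\hat s$ with respect to $g$. This proves the first statement. It also shows that $f_{g+\hat s+\sigma'g^{(r)}}$ is defined almost surely.

For Gaussian data the finite poles $\xi_j$ are a.s. simple and nonzero. Summing the geometric series in $\gamma(w)$ at the nodes gives
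$$\frac{Q(w)}{P(w)}=N^{-1/2}\sum_jc_j\,\frac{1-\xi_j^Ne^{-iN\theta}}{1-\xi_j/w}.$$
So $\sqrt N\,c_j$ is the residue of $2\pi i\,f_n(z)/(1-e^{2\pi iz})$ at the point $z$ corresponding to $\xi_j$. The sum of these residues over $U$ is a contour integral along $\partial U$, corrected by the residues at the integers. The latter are fixed multiples of the data. Both terms converge. ∎
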